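\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}

\title{Optimal Content Prompting: Linear-Time Policies and a Sharp\\ Threshold for Provider Trust in Recommender Ecosystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system (RS) can move a content provider to a better location by promising it an audience, but only if the provider \emph{trusts} the promise. Prasad, Mladenov and Boutilier showed that a policy which first builds trust and then prompts reaches the desired equilibrium in $O(T^3\Lambda^2/(\eta^2\delta^2))$ stages, provided there are enough users. Here $T$ is the number of visits the provider needs to learn, $\Lambda$ the trust required, $\eta$ the rate at which trust adapts, and $\delta$ the failure probability. We determine the optimal prompting time in their setting. We give: (i) a bound of $O(T+\Lambda/\eta+\log(1/\delta))$ for their policy, with matching lower bounds for \emph{every} prompting policy; (ii) the \emph{exact asymptotics} of the optimal worst-case time as $\eta\to0$, namely its leading constant below a critical trust level and its exponential growth rate above it; (iii) the location of this level, for any audience of $n$ users, to within $4/n$; and (iv) a policy whose guarantee needs \emph{no assumption on the number of users}. The linear bound extends to an RS that cannot observe trust or beliefs, and to many providers at once.
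\end{abstract}

\section{Introduction}

The value that a recommender system (RS) delivers to its users is limited by the content its providers choose to make. Providers see little of the overall demand, so they can settle on content that is worse, for them and for users, than content they have never tried. \citet{pmb} proposed that the RS correct this with \emph{prompts}, which suggest a content point and promise an audience there. A provider weighs a promise by its \emph{trust} in the RS, and trust rises or falls with the accuracy of earlier promises. Since audiences are random, even a well-meaning RS is sometimes inaccurate.

The main convergence result of \citet[Theorem~2]{pmb} concerns a provider who follows a prompt once its trust reaches $\Lambda$, adapts its trust at rate $\eta$, and must try the target $T$ times to learn its value. If the number of users $n$ satisfies $n(1-\Lambda)^2\ge 6\ln 2$, their two-phase policy reaches a stable state at the target, with probability $1-\delta$, in
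\begin{equation}\label{eq:old}
O\big(T^3\Lambda^2/(\eta^2\delta^2)\big)
\end{equation}
stages.\footnote{This is the form proved in their appendix. Their main text displays a weaker dependence on $\eta$.} This leaves open how fast prompting can be, and what happens with fewer users.

In this work we answer both questions. Under the same hypotheses, we replace \eqref{eq:old} by
\[
O\Big(T+\frac{\Lambda}{\eta}+\frac{\log(1/\delta)}{n(1-\Lambda)^2}\Big)
\]
and show that each term is necessary. We then drop the condition on $n$ and find a \emph{phase transition}. If the provider's audience share has standard deviation $\omega$, there is a critical trust level near $1-0.6745\,\omega$. Below it, the optimal time is linear in $T$ and $1/\eta$, and we compute the leading constant. Above it, every prompting policy needs time exponential in $1/\eta$ in the worst case, and we compute the exponent.

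Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} sets out the model. Sec.~\ref{sec:single} presents our policies and bounds for one provider, and Sec.~\ref{sec:joint} treats several providers. Sec.~\ref{sec:conclude} discusses the scope of the results.

\section{Related Work}\label{sec:related}

Provider behavior has been studied through matchings that keep providers viable \citep{mladenov}, through the convergence of provider dynamics \citep{benporat}, and through platform interventions that raise user welfare \citep{yao}. The closest work is that of \citet{pmb}, to whom the model, the trust update and the two-phase policy are due. We know of no later improvement of \eqref{eq:old}, and of no lower bound for this problem.

Trust appears as a state variable in strategic recommendation \citep{dutting} and in bandit learning \citep{cai}. \citet{arcak} consider a sender with a slowly adjusting credibility score, and show in a fluid limit that no policy beats holding the score at one level. Our Theorem~\ref{thm:exact}(a) has a similar flavor, since a threshold rule is again optimal. Their objective is long-run average reward under a different update, whereas ours is the time to reach an equilibrium.

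Our potential functions have classical sources. Integrating the reciprocal of the drift is the idea behind variable drift theorems (\citealp{johannsen}; see \citealp{lengler}). Exponential potentials for hitting times go back at least to \citet{hajek}. Our exponent $\theta$ is a controlled version of the Lundberg coefficient \citep{asmussen}, and its integral is a quasi-potential in the sense of \citet{fw}. In our setting the RS chooses the step distribution, the drift can be discontinuous, and visits to the target repeatedly cost trust, so we prove the estimates we need directly.

\section{Problem Formulation}\label{sec:model}

We use the single-provider model of \citet{pmb} with non-generalizing beliefs. Audiences and promises are divided by the number of users $n$.

\subsection{Audiences, Beliefs and Trust}

\noindent\textbf{Audiences}: User $q$ has affinity $\sigma(q,j)\in[0,1]$ for each point $j$ of a finite content set. If the provider produces $j$, user $q$ is matched to it with a fixed probability $\mu_j(q)$, independently across users and stages. This includes the case of one matching $\mu$ used at all locations. With $M_q$ the indicator of a match, the \emph{audience share} is
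\[
X_j=\frac1n\sum_q M_q\,\sigma(q,j)\in[0,1].
\]
Let $m_j=\E X_j$. The provider has skill $s_j\in[0,1]$ and expected reward $v_j=s_jm_j$.

\medskip\noindent\textbf{Beliefs and Prompts}: The provider holds skill and audience beliefs $\tilde s_j,\tilde a_j\in[0,1]$, which depend only on its own observations at $j$. Its predicted reward is $\tilde v_j=\tilde s_j\tilde a_j$. Before each stage the RS may issue a \emph{prompt} $(j,c)$ with promise $c\in[0,1]$. For that stage's decision, a provider with trust $\lambda\in[0,1]$ replaces $\tilde a_j$ by $(1-\lambda)\tilde a_j+\lambda c$. It then produces a point of greatest predicted reward. Ties go first to the prompted point and then to the initial location $h$, which we call \emph{home}. The prompt is \emph{accepted} if $j$ is produced. The \emph{best response} is the point that would be produced without a prompt.

\medskip\noindent\textbf{Trust}: An accepted prompt $(j,c)$ has \emph{accuracy} $\alpha=1-|c-X_j|$. Trust then becomes
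\begin{equation}\label{eq:trust}
\lambda'=\lambda+\eta\,\alpha\sgn(\alpha-\lambda),\quad\text{clipped to }[0,1],
\end{equation}
where $\eta\in(0,1]$. In other stages there is no promise to evaluate, and trust is unchanged.\footnote{Rule \eqref{eq:trust} is the accuracy-based update in Appendix~A of \citet{pmb}. Their display interchanges the $\min$ and $\max$ that perform the clipping.} In every stage,
\begin{equation}\label{eq:step}
(1-\eta)\lambda\le\lambda'\le\lambda+\eta .
\end{equation}

\subsection{Instances and Objective}

Fix a target $j^*\ne h$, a trust threshold $\Lambda\in(0,1)$, an integer $T\ge1$, and $\varepsilon,\delta\in(0,1)$. A \emph{visit} is a stage in which $j^*$ is produced. An \emph{instance} satisfies the following conditions.
\begin{itemize}
\item[(A1)] \emph{Home is stable.} At all times, $\tilde v_h$ is at least the initial predicted reward of every other point.
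\item[(A2)] \emph{The provider learns.} We have $v_{j^*}>v_h+2\varepsilon$, and $\tilde v_h\le v_h+\varepsilon$ throughout. With probability at least $1-\delta/2$, we have $|\tilde v_{j^*}-v_{j^*}|\le\varepsilon$ at all times after the $T$th visit.
\item[(A3)] \emph{Mirroring prompts are accepted.} If $\ell$ is the best response, then $(\ell,m_\ell)$ is accepted. Hence so is $(\ell,c)$ for $c\ge m_\ell$.
\item[(A4)] \emph{The target is incentivizable.} At all times, $(j^*,1)$ would be accepted at trust $\Lambda$, and hence at any higher trust.
\end{itemize}
Each condition is stated in Theorem~2 of \citet{pmb} or used in its proof, and $T$ is their sample complexity $T(\varepsilon,\delta/2)$. Initial trust is arbitrary. We write $X=X_h$, assume $m=\E X>0$, and let $\omega$ be the standard deviation of $X$.

\medskip\noindent\textbf{Objective}: A \emph{prompting policy} chooses prompts from the history. It may randomize and may know the whole instance. Its \emph{prompting time} $\zeta$ is the number of stages up to and including the $T$th visit.

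This is the time that matters for equilibrium. Suppose that only $h$ and $j^*$ are ever produced, as under all the policies we propose. By (A1), the best response is always $h$ or $j^*$. By (A2), with probability at least $1-\delta/2$, at all times after stage $\zeta$,
\begin{equation}\label{eq:stable}
\tilde v_{j^*}\ge v_{j^*}-\varepsilon>v_h+\varepsilon\ge\tilde v_h\ge\tilde v_j\qquad(j\ne h,j^*).
\end{equation}
The provider then stays at $j^*$ forever without prompts, and we say it has \emph{settled}. In the terms of \citet{pmb}, the state is rationalizable and non-myopically stable. In our lower-bound instances, the provider cannot settle before the $T$th visit.

\section{Optimal Single-Provider Prompting}\label{sec:single}

We begin with the large populations covered by \eqref{eq:old}, and then turn to arbitrary ones. Appendix~\ref{app} contains the proofs for this section.

\subsection{Prompting in Linear Time}

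The \emph{two-phase policy} of \citet{pmb} repeats the following steps, and stops after the $T$th execution of Step~2.
\begin{enumerate}
\item While $\lambda<\Lambda$, issue $(\ell,m_\ell)$, where $\ell$ is the current best response.
\item Issue a prompt for $j^*$ that is accepted.
\end{enumerate}
In Step~2 they use the least promise that suffices at trust $\Lambda$. Our bound holds for any accepted promise.

\begin{restatable}{theorem}{thmlinear}\label{thm:linear}
Let $R=n(1-\Lambda)^2\ge6\ln2$.
\begin{enumerate}
\item[(a)] In every instance, with probability at least $1-\delta$, the two-phase policy stops with the provider settled within
\[
6T+\frac{10\Lambda}{\eta}+\frac{30\ln(2/\delta)}{R}\quad\text{stages.}
\]
\item[(b)] There is an instance in which every prompting policy has $\zeta\ge T+\Lambda/\eta$. If $\eta\le1-\Lambda\le1/8$, then in this instance $\Pr(\zeta\le t)\ge1-\delta$ also forces $t\ge\ln(1/\delta)/(65R)$.
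\end{enumerate}
\end{restatable}

The earlier analysis rebuilds trust from scratch after each visit, and compares it with an unbiased random walk. We use the upward drift of trust, and the fact that a visit costs at most one step of it. The same argument needs almost no information about the provider.

\begin{restatable}{corollary}{corblind}\label{cor:blind}
Let $R\ge 6\ln 2$, and let the RS alternate the prompts $(j^*,1)$ and $(h,m)$ until the $T$th visit. This policy uses no knowledge of $\lambda$, $\Lambda$, $\eta$ or the beliefs. It satisfies Theorem~\ref{thm:linear}(a) with the bound multiplied by four.
\end{restatable}

\subsection{Prompting with Optimal Promises}

The two-phase policy can fail when users are few. Let $n=1$, let $X$ be a fair coin, and let initial trust be $0$. The promise $m=1/2$ always has accuracy $1/2$, so trust stays below $(1+\eta)/2$. For larger $\Lambda$, Step~1 never ends. Under \eqref{eq:trust}, the promise $1$ instead raises trust half of the time and never lowers it.

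We therefore let the promise depend on trust. A \emph{schedule} is a map $c:[0,\Lambda)\to[m,1]$. Its \emph{schedule policy} acts as follows until the $T$th visit.
\begin{enumerate}
\item If some prompt for $j^*$ would be accepted, issue one.
\item Otherwise, issue $(h,c(\lambda))$.
\end{enumerate}
In the second case $\lambda<\Lambda$ by (A4). The best response is then $h$, so the prompt is accepted by (A3).

A promise $c$ at home moves trust, before clipping, by $\eta D(\lambda,c)$, where
\[
D(\lambda,c)=\alpha\sgn(\alpha-\lambda),\qquad \alpha=1-|c-X|.
\]
Define the \emph{best drift} and, for $\lambda<1$, the \emph{resistance}:
\[
g(\lambda)=\sup_{c\in[m,1]}\E D(\lambda,c),\qquad
\theta(\lambda)=\sup\big\{t\ge0:\ \E e^{tD(\lambda,c)}\le1\ \text{ for all }c\in[m,1]\big\}.
\]
Since $D$ is nonincreasing in $\lambda$, the function $g$ is nonincreasing and $\theta$ is nondecreasing. Put
\[
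\gamma=\lim_{\lambda\uparrow\Lambda}g(\lambda),\qquad I=\int_0^\Lambda\theta(\lambda)\,d\lambda .
\]
For a fixed home audience $X$ and threshold $\Lambda$, the \emph{optimal worst-case time} is
\[
Z(\eta,T)=\sup_{\text{instances}}\ \inf_{\text{prompting policies}}\E\zeta .
\]

\begin{restatable}{theorem}{thmexact}\label{thm:exact}
Fix any $n$, any home audience $X$ and any $\Lambda\in(0,1)$. The following hold as $\eta\to0$, uniformly in $T\ge1$.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then
\[
Z(\eta,T)=(1+o(1))\left[\frac1\eta\int_0^\Lambda\frac{d\lambda}{g(\lambda)}+T\Big(1+\frac{\Lambda}{\gamma}\Big)\right].
\]
\item[(b)] In all cases, $I<\infty$ and $Z(\eta,T)=T\exp\big((I+o(1))/\eta\big)$.
\end{enumerate}
Both values are attained by schedules that depend only on $X$, $\Lambda$ and $\eta$.
\end{restatable}

In (a), the integral is the time needed to earn trust once. Each visit then takes one stage and up to $\Lambda/\gamma$ further stages of repair. In particular, storing trust above $\Lambda$ gives no first-order gain in the worst case.

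\subsection{The Critical Trust Level}

Outside a narrow window, the standard deviation $\omega$ alone decides which regime applies. Let $z=0.6744\ldots$ be the upper quartile of the standard normal distribution.

\begin{restatable}{theorem}{thmcritical}\label{thm:critical}
For every $n$ and every home audience, let $\lambda^\circ=1-z\omega$.
\begin{enumerate}
\item[(a)] If $\Lambda\le\lambda^\circ-4/n$, then $\gamma>0$.
\item[(b)] If $\Lambda\ge\lambda^\circ+4/n$, then $I\ge(\Lambda-\lambda^\circ-3/n)^2/(4\omega)>0$.
\end{enumerate}
\end{restatable}

We always have $\omega\le1/(2\sqrt n)$, with equality when $nX\sim\mathrm{Bin}(n,1/2)$. Now fix $R=n(1-\Lambda)^2$ and take $n$ large. If $R>z^2/4$, the optimal time is linear for every audience. If $R<z^2/4$, it is exponential in $1/\eta$ for the binomial audience. Thus $z^2/4\approx0.114$ is the sharp constant in the population condition, in place of $6\ln2\approx4.16$.

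\subsection{Prompting with Any Number of Users}

Theorem~\ref{thm:exact} is asymptotic in $\eta$. The next bound holds for all parameter values, with absolute constants.

\begin{restatable}{theorem}{thmany}\label{thm:any}
Let $\Gamma=\big(1+\frac{8\omega}{1-\Lambda}\big)^4e^{64\omega/\eta}$. In every instance, some schedule policy has $\E\zeta=O(\Lambda/\eta+\Gamma T)$. With probability at least $1-\delta$, it settles the provider within $O(\Lambda/\eta+\Gamma T+\Gamma^2\ln(2/\delta))$ stages.
\end{restatable}

For any fixed $\eta$, the time is therefore polynomial in $T$, $1/(1-\Lambda)$ and $\log(1/\delta)$, for every population size. It is polynomial in $1/\eta$ as well whenever $n\ge1/\eta^2$. The exponent $\omega/\eta$ has the right order: if $1-\Lambda\le\omega/4$ and $n\omega\ge20$, Theorem~\ref{thm:critical}(b) gives $I\ge\omega/64$.

\section{Joint Prompting under a Fixed Matching}\label{sec:joint}

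The logarithmic dependence on $\delta$ lets the RS move many providers almost as quickly as one. Let $K$ providers share a matching $\mu$ that does not depend on their locations. Suppose provider $k$ satisfies (A1)--(A4) with its own target and parameters $T_k,\Lambda_k,\eta_k$, and with $\delta/K$ in place of $\delta$.

\begin{corollary}
Suppose $n(1-\Lambda_k)^2\ge6\ln2$ for all $k$, and run the $K$ two-phase policies simultaneously. With probability at least $1-\delta$, all providers settle within $O(\max_k(T_k+\Lambda_k/\eta_k)+\log(K/\delta))$ stages.
\end{corollary}

\begin{proof}
Given the past, the law of a provider's audience depends only on its own location. Each provider therefore follows the single-provider process. Apply Theorem~\ref{thm:linear}(a) with $\delta/K$ and take a union bound.
\end{proof}

The same argument applied to \eqref{eq:old} would multiply the time by $K^2$.

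\section{Concluding Remarks}\label{sec:conclude}

We have shown that prompting takes linear time below a critical trust level and, in the worst case, exponential time above it. We have also found the optimal constant in each regime.

Our lower bounds cover all prompting policies that leave the matching fixed and make promises before the audience is drawn, as in the theorem we improve. They need not hold for an RS that reroutes users. Like the two-phase policy, our policies may promise more than the matching delivers, and requiring every promise to be kept would couple the providers of Sec.~\ref{sec:joint}. At the critical point $\gamma=0$ we determine only the exponential rate. The finer behavior there remains open, as does the optimal time when beliefs generalize across content.

\appendix
\section{Omitted Lemmas and Proofs from Section~\ref{sec:single}}\label{app}

\subsection{A Drift Lemma and a Hard Instance}

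Once a prompt has been chosen, it is determined whether the stage is a visit. Expected changes below are conditional on the history and the prompt.

\begin{lemma}\label{lem:drift}
Let $(V_t)$ be a bounded adapted process, let $a>0$ and $b\ge0$, and let $N=\zeta-T$.
\begin{enumerate}
\item[(i)] If each non-visit raises $V$ by at least $a$ in expectation, and each visit lowers it by at most $b$, then $a\,\E N\le\sup V-V_0+bT$.
\item[(ii)] If $\E\zeta<\infty$, each non-visit raises $V$ by at most $a$ in expectation, and each visit lowers it by at least $b$, then $a\,\E N\ge\E V_\zeta-V_0+bT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N_t$ count the non-visits among the first $t$ stages. Stopped at $\zeta$, the process $V_t-aN_t+b(t-N_t)$ is a submartingale in (i) and a supermartingale in (ii). Take expectations and let $t\to\infty$, using $t-N_t\le T$ and monotone and bounded convergence.
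\end{proof}

All our lower bounds use the following instance. It is defined for any home audience $X$ and any $x\in(0,\Lambda)$. There are three points $h,h',j^*$, initial trust is $0$, and $\varepsilon<x/8$.
\begin{itemize}
\item Both $h$ and $h'$ have audience law $X$, skill $x/4$, and permanently correct beliefs. Their reward is $v=mx/4$.
\item At $j^*$ the skill is $1$, and every user is matched and has affinity $x$. Thus $X_{j^*}=x$.
\item Until the $T$th visit, the beliefs at $j^*$ are constants $\tilde a\in(1-\Lambda+x,1)$ and $\tilde s=v/((1-\Lambda)\tilde a+\Lambda)<1$. After it they are correct.
\end{itemize}
Conditions (A1)--(A4) hold by construction.

\begin{lemma}\label{lem:hard}
In this instance, the following hold under any policy in each stage up to $\zeta$.
\begin{enumerate}
\item[(i)] A visit requires an accepted prompt $(j^*,c)$ with $c>\tilde a$, and trust $\lambda\ge\Lambda$.
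\item[(ii)] A visit lowers trust by at least $\eta x$.
\item[(iii)] In a non-visit with $\lambda>0$, trust either is unchanged or moves by $\eta D(\lambda,c)$, before clipping, for some $c\in[m,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whatever the prompt, one of $h,h'$ has predicted reward $v>\tilde s\tilde a$. A visit therefore needs a prompt $(j^*,c)$ with $\tilde s((1-\lambda)\tilde a+\lambda c)\ge v$, that is, $\lambda(c-\tilde a)\ge\Lambda(1-\tilde a)$. This gives (i). The accuracy $1-c+x$ then lies in $[x,\Lambda)$, which gives (ii). Finally, a prompt $(h,c)$ or $(h',c)$ is accepted only if $\lambda(c-m)\ge0$, since otherwise the twin point is strictly preferred. This gives (iii).
\end{proof}

\subsection{Prompting in Linear Time}

\thmlinear*

\begin{proof}
(a) Let $a=\max\{\Lambda,1/2\}$, and define the \emph{debt} $d=\lceil(\Lambda-\lambda)^+/(\eta a)\rceil$. Initially $d\le2\Lambda/\eta+1$. By \eqref{eq:step}, any stage lowers $\min\{\lambda,\Lambda\}$ by at most $\eta\Lambda$, so it raises $d$ by at most one.

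Call a Step~1 stage \emph{good} if its accuracy is at least $a$. In a good stage $\alpha\ge a>\lambda$, so trust rises by at least $\eta a$ or reaches $1$. Either way $d$ falls by at least one. Since $1-a\ge(1-\Lambda)/2$, Hoeffding's inequality shows that a Step~1 stage is not good with conditional probability at most
\[
2e^{-2n(1-a)^2}\le p:=2e^{-R/2}\le\min\{1/4,\ e^{-R/3}\}.
\]

Let $N_1$ be the total number of Step~1 stages. Put $Y_i=-1$ if the $i$th of them exists and is not good, and $Y_i=1$ otherwise. Debt is nonnegative, and at most $T-1$ executions of Step~2 precede any Step~1 stage. Hence
\[
N_1\ge t\quad\Longrightarrow\quad Y_1+\dots+Y_t\le b:=T+2\Lambda/\eta .
\]
Let $\kappa=\sqrt{p/(1-p)}\in[\sqrt p,1)$. Then
\[
\E[\kappa^{Y_i}\mid Y_1,\dots,Y_{i-1}]\le(1-p)\kappa+p/\kappa=\sqrt{4p(1-p)}\le p^{1/10}.
\]
The last step holds because $4p^{4/5}(1-p)$ increases on $[0,1/4]$ and is below $1$ at $1/4$. Markov's inequality now gives
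\[
\Pr(N_1\ge t)\le\kappa^{-b}p^{t/10}\le p^{t/10-b/2}.
\]
For $t=\lceil5b+30\ln(2/\delta)/R\rceil$ this is at most $\delta/2$. The policy runs for $T+N_1$ stages, and \eqref{eq:stable} fails with probability at most $\delta/2$. This proves (a).

(b) Take the hard instance with $nX\sim\mathrm{Bin}(n,1/2)$. By \eqref{eq:step} and Lemma~\ref{lem:hard}(i), at least $\Lambda/\eta$ stages precede the first visit. So $\zeta\ge T+\Lambda/\eta$.

Now suppose $\eta\le1-\Lambda\le1/8$, and let $y=2(1-\Lambda)\le1/4$. If users were matched with probability $1/2-2y$, Chebyshev's inequality would give the event $\{X\le1/2-y\}$ probability at least $1-1/(4ny^2)\ge1/2$. The likelihood ratio of that law to the true one has second moment $(1+16y^2)^n$. By Cauchy--Schwarz and symmetry,
\[
\Pr(X\ge1/2+y)=\Pr(X\le1/2-y)\ge\tfrac14(1+16y^2)^{-n}\ge\tfrac14e^{-64R}\ge e^{-65R}.
\]
So any promise at $h$ or $h'$ has accuracy at most $1-y$ with probability at least $e^{-65R}$.

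Consider a stage with $\lambda<\Lambda$. If $\lambda<\Lambda-\eta$, trust stays below $\Lambda$. Otherwise $\lambda\ge1-y$, and with probability at least $e^{-65R}$ trust does not rise. Thus $\Pr(\zeta>t)\ge e^{-65Rt}$ for all $t\ge0$, which proves (b).
\end{proof}

\corblind*

\begin{proof}
Only $h$ and $j^*$ are produced. Indeed, $(j^*,1)$ can only raise the predicted reward at $j^*$, and $(h,m)$ is refused only when $j^*$ is the best response.

Group the stages into pairs, each beginning with $(j^*,1)$. In a pair with no visit, the first prompt is refused, so $\lambda<\Lambda$ and trust is unchanged. The second prompt is accepted. Such a pair affects the debt exactly as a Step~1 stage does. A pair containing a visit raises the debt by at most two.

The proof of Theorem~\ref{thm:linear}(a) therefore bounds the number of pairs with no visit, now with $b=2T+2\Lambda/\eta$. With probability at least $1-\delta/2$, we get $\zeta\le2(T+5b+30\ln(2/\delta)/R)$. Conclude by \eqref{eq:stable}.
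\end{proof}

\subsection{Prompting with Optimal Promises}

\thmexact*

Throughout the proof we take $\eta\le1-\Lambda$, so a step from below $\Lambda$ is never clipped at $1$. Write $\bar\lambda=\min\{\lambda,\Lambda+\eta\}$ and $N=\zeta-T$. In the lower bounds we may assume $\E\zeta<\infty$.

\begin{proof}[Proof of (a)]
Let $\rho(u)$ equal $0$ for $u<0$, $1/g(u)$ for $0\le u<\Lambda$, and $1/\gamma$ for $u\ge\Lambda$. This function is nondecreasing. So $H(\lambda)=\int_0^\lambda\rho$ is convex, with subgradient $\rho(\lambda)$, and vanishes for $\lambda\le0$.

\emph{Upper bound.} Choose a schedule with $\E D(\lambda,c(\lambda))\ge(1-\eta)g(\lambda)$, and let $V=H(\bar\lambda)$. By convexity, a non-visit raises $V$ in expectation by at least $\eta\rho(\lambda)\E D\ge\eta(1-\eta)$. By \eqref{eq:step}, a visit lowers $\bar\lambda$ by at most $\eta(\Lambda+\eta)$, and so lowers $V$ by at most $\eta(\Lambda+\eta)/\gamma$. Lemma~\ref{lem:drift}(i) gives
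\[
(1-\eta)\,\E N\le\frac{H(\Lambda)}{\eta}+\frac1\gamma+\frac{T(\Lambda+\eta)}{\gamma}.
\]

\emph{Lower bound.} Let $\xi=\sqrt\eta<\Lambda/2$, and take the hard instance with $x=\Lambda-\xi$. Define
\[
w(\lambda)=\frac1\xi\int_{\lambda-\xi}^{\lambda}\rho(u)\,du,\qquad W(\lambda)=\int_0^\lambda w(u)\,du .
\]
Then $w$ is nondecreasing and $1/(\gamma\xi)$-Lipschitz, with $\rho(\lambda-\xi)\le w(\lambda)\le\rho(\lambda)$ and $w(0)=0$. Clipping never raises $W$, since $W$ is nondecreasing and constant on $(-\infty,0]$.

For $c\in[m,1]$ we have $w(\lambda)\E D(\lambda,c)\le1$ at every $\lambda$. For $\lambda\ge\Lambda$ this uses $g(\lambda)\le\gamma$. At $\lambda=0$ the inequality holds for every promise, because $w(0)=0$. By Lemma~\ref{lem:hard}(iii) and the Lipschitz bound, a non-visit raises $W$ in expectation by at most
\[
\eta+\frac{\eta^2}{2\gamma\xi}\le\eta\Big(1+\frac\xi\gamma\Big).
\]

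A visit ends at trust at least $\Lambda-\eta$. By Lemma~\ref{lem:hard}(ii), it lowers $W$ by at least $\eta x\,w(\Lambda-\eta)\ge\eta x\,\rho(\Lambda-2\xi)$. Stage $\zeta$ is a visit, so the final value of $W$ is at least $W(\Lambda-\eta)\ge H(\Lambda-2\xi)$. Lemma~\ref{lem:drift}(ii) gives
\[
\Big(1+\frac\xi\gamma\Big)\E N\ge\frac{H(\Lambda-2\xi)}{\eta}+T(\Lambda-\xi)\,\rho(\Lambda-2\xi).
\]
As $\eta\to0$, we have $H(\Lambda-2\xi)\to H(\Lambda)$ and $\rho(\Lambda-2\xi)\to1/\gamma$. The two bounds therefore agree to within a factor $1+o(1)$ that does not depend on $T$. Adding the $T$ visits proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $e^{-B}$ be the probability that $X$ takes its largest possible value. That value lies in $[m,1]$. Promising it gives $D=1$ with probability $e^{-B}$ at every $\lambda<1$. Hence $\theta\le B$ and $I<\infty$.

Set $\theta(u)=0$ for $u<0$ and $\theta(u)=B$ for $u\ge1$. By continuity in $t$, and since $D(1,c)\le0$,
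\begin{equation}\label{eq:lund}
\E e^{\theta(\lambda)D(\lambda,c)}\le1\qquad(\lambda\in[0,1],\ c\in[m,1]).
\end{equation}

\emph{Upper bound.} Fix $\xi>0$ and an integer $M\ge1$. Let $u_i=i\Lambda/M$ and $t_i=\theta(u_i)+\xi$. By the definition of $\theta$, there are $c_1,\dots,c_M\in[m,1]$ and $\kappa>0$, independent of $\eta$, with
\[
\E e^{t_iD(u_i,c_i)}\ge1+\kappa\qquad(1\le i\le M).
\]
Use the schedule that equals $c_i$ on $[u_{i-1},u_i)$.

Let $\Phi$ be the continuous function with $\Phi(0)=0$ and slope $t_i$ on $[u_{i-1},u_i]$, extended linearly at both ends. It is convex and increasing, and $\Phi(\Lambda)\le I+\xi+B/M$. Let $V=e^{\Phi(\bar\lambda)/\eta}\ge1$. In a non-visit with $\lambda\in[u_{i-1},u_i)$, convexity and $D(\lambda,c_i)\ge D(u_i,c_i)$ show that the next value $V'$ satisfies
\[
\E V'\ge V\,\E e^{t_iD(\lambda,c_i)}\ge V+\kappa .
\]
A visit lowers $V$ by at most $\sup V\le e^{B+\xi+\Phi(\Lambda)/\eta}$. Lemma~\ref{lem:drift}(i) gives
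\[
\kappa\,\E N\le2T\,e^{B+\xi}\,e^{(I+\xi+B/M)/\eta}.
\]
Let $\eta\to0$, and then $\xi\to0$ and $M\to\infty$.

\emph{Lower bound.} If $I=0$, it suffices that $\zeta\ge T$. Suppose $I>0$, and take the hard instance with $x=\Lambda/2$. Fix $0<\xi<I/(4(B+1))$ and define
\[
\vartheta(\lambda)=\frac1\xi\int_{\lambda-\xi}^{\lambda}(\theta(u)-\xi)^+du,\qquad
\Psi(\lambda)=\int_0^\lambda\vartheta(u)\,du,\qquad F=e^{\Psi/\eta}.
\]
The function $\vartheta$ is nondecreasing and $L$-Lipschitz, where $L=B/\xi$. It satisfies
\[
\theta(\lambda-\xi)-\xi\le\vartheta(\lambda)\le(\theta(\lambda)-\xi)^+ .
\]
Hence $\Psi(\Lambda)\ge I-(B+1)\xi$. As in (a), clipping never raises $F$. Take $\eta$ so small that $L\eta\le\min\{1,\xi^2e^{-2B}/2\}$ and $B\eta\le I/4$.

First consider a non-visit in which trust is updated and $\vartheta=\vartheta(\lambda)\ge\xi$. Then $\lambda>0$, and $\theta=\theta(\lambda)\ge\vartheta+\xi$. Let $D=D(\lambda,c)$ be as in Lemma~\ref{lem:hard}(iii). The Lipschitz bound, with $e^u\le1+2u$ on $[0,1]$, gives
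\[
\frac{F(\lambda')}{F(\lambda)}\le e^{\vartheta D+L\eta D^2/2}\le e^{\vartheta D}+e^BL\eta D^2 .
\]
On $[0,\theta]$, the map $t\mapsto e^{tD}$ has second derivative at least $e^{-B}D^2$. Therefore
\[
e^{\vartheta D}\le1+\frac{\vartheta}{\theta}\big(e^{\theta D}-1\big)-\frac12\vartheta(\theta-\vartheta)e^{-B}D^2 .
\]
Since $\vartheta(\theta-\vartheta)\ge\xi^2$, the two terms in $D^2$ have a nonpositive sum. By \eqref{eq:lund}, $\E F(\lambda')\le F(\lambda)$.

If instead $\vartheta(\lambda)<\xi$, then $\Psi(\lambda)\le\xi$ and $F(\lambda')\le e^{B+\xi/\eta}$. So every non-visit raises $F$ by at most $e^{B+\xi/\eta}$ in expectation.

Next consider a visit. We have $\vartheta(\Lambda-\eta)\ge\Psi(\Lambda-\eta)\ge I/2$. By Lemma~\ref{lem:hard}, the visit starts at trust at least $\Lambda$ and lowers $\Psi$ by at least $\eta\Lambda I/4$. It thus lowers $F$ by at least $(1-e^{-\Lambda I/4})F(\Lambda)$.

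Since $F\ge F(0)$, Lemma~\ref{lem:drift}(ii) gives
\[
\E N\ge T\,(1-e^{-\Lambda I/4})\,e^{-B}\,e^{(I-(B+2)\xi)/\eta}.
\]
Let $\eta\to0$ and then $\xi\to0$.
\end{proof}

\subsection{The Critical Trust Level}

We use the Berry--Esseen inequality in the following form \citep{shevtsova}. Let $U_i$ be independent and centered, with total variance $\beta^2>0$. Then the distribution function of $\sum_iU_i/\beta$ differs from the standard normal one by at most $0.56\sum_i\E|U_i|^3/\beta^3$.

For $n(X-m)$ we have $|U_i|\le1$ and $\beta=n\omega$, so the third absolute moments sum to at most $\beta^2$. Hence, if $\omega>0$, for every interval $J$ and a standard normal $\mathcal N$,
\begin{equation}\label{eq:be}
\big|\Pr\big((X-m)/\omega\in J\big)-\Pr(\mathcal N\in J)\big|\le1.12/\beta .
\end{equation}
Bounding the variance of each summand also gives $\beta^2\le n/4$ and $\omega^2\le m/n$.

\thmcritical*

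\begin{proof}
(a) Let $P=\Pr(|X-m|\le1-\Lambda)$. For $\lambda<\Lambda$, we have $D(\lambda,m)\ge\Lambda$ on this event and $D(\lambda,m)\ge-\Lambda$ otherwise. So $\gamma\ge\Lambda(2P-1)$, and it suffices to show that $P>1/2$.

If $(1-\Lambda)^2>2\omega^2$, this follows from Chebyshev's inequality. Otherwise $z+4/\beta\le(1-\Lambda)/\omega\le\sqrt2$. The normal density exceeds $0.146$ on $[0,\sqrt2]$, so \eqref{eq:be} gives
\[
P\ge\frac12+\frac{8\cdot0.146-1.12}{\beta}>\frac12 .
\]

(b) The hypothesis gives $0<n(1-\Lambda)\le z\beta-4$. Hence $\beta>5.9$, $n\ge4\beta^2>139$, and $\omega\le1/(4\beta)<0.05$.

Let $\lambda_1=\lambda^\circ+3/n$. Fix $\lambda\in(\lambda_1,\Lambda]$ and $c\in[m,1]$, and put $y=(\lambda-\lambda_1)/\omega$. Then
\[
0<(1-\lambda)/\omega=z-3/\beta-y,
\]
so $0<y<1$ and $1-\lambda<\omega$. Let $\alpha=1-|c-X|$ and $P=\Pr(\alpha\ge\lambda)=\Pr(|X-c|\le1-\lambda)$. We claim that
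\begin{equation}\label{eq:claim}
2P\le(1-y/2)\,\E\alpha .
\end{equation}
Note that $\E\alpha\ge1-(c-m)-\omega$. There are three cases.
\begin{itemize}
\item \emph{$c-m\le4\omega$.} Among intervals of a given length, the centered one has the greatest normal measure. The normal density exceeds $0.31$ on $[0,z]$. So \eqref{eq:be} gives
\[
2P\le1-1.24\,(3/\beta+y)+2.24/\beta\le1-1.25/\beta-y.
\]
Also $\E\alpha\ge1-5\omega\ge1-1.25/\beta$. Thus $2P\le\E\alpha-y\le(1-y)\E\alpha$.
\item \emph{$4\omega<c-m\le1/2$.} Here $\alpha\ge\lambda$ forces $X-m>3\omega$, so $P\le1/9$. Since $\E\alpha>0.45$, we get $2P\le\E\alpha/2$.
\item \emph{$c-m>1/2$.} Here $\alpha\ge\lambda$ forces $X-m>0.45$, so $P\le5\omega^2\le5m/n$. We have $\alpha\ge X$ when $X\le c$, and $\alpha\ge c\ge X/2$ otherwise. So $\E\alpha\ge m/2$, and $2P\le m/4\le\E\alpha/2$.
\end{itemize}
This proves \eqref{eq:claim}.

Pointwise, $D=D(\lambda,c)$ satisfies $D\le2\cdot\mathbf 1\{\alpha\ge\lambda\}-\alpha$ and $D^2\le\alpha$. With $t=y/2$, \eqref{eq:claim} gives $\E D\le-t\,\E\alpha$. Hence
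\[
\E e^{tD}\le1+t\,\E D+t^2\,\E D^2\le1 .
\]
Since $c$ was arbitrary, $\theta(\lambda)\ge(\lambda-\lambda_1)/(2\omega)$. Integrating over $(\lambda_1,\Lambda]$ proves (b).
\end{proof}

\subsection{Prompting with Any Number of Users}

We first show that some promise in $[m,1]$ has a reasonable chance of being very accurate.

\begin{lemma}\label{lem:window}
If $0<r\le2\omega$, there is $c\in[m,1]$ with $\Pr(|X-c|\le r)\ge(r/(3\omega))^4$.
\end{lemma}

\begin{proof}
Let $u=\omega/r\ge1/2$. Cantelli's inequality gives $\Pr(X>m-r)\ge1/(1+u^2)\ge1/(5u^2)$. Chebyshev's inequality gives $\Pr(X>m+4u^2r)\le1/(16u^2)$. So the interval $[m-r,\,m+4u^2r]$ has probability at least $1/(8u^2)$.

It is covered by the intervals of radius $r$ centered at $m+2ir$, for $0\le i\le\lceil2u^2\rceil$. There are at most $2u^2+2\le10u^2$ of these, so one has probability at least $1/(80u^4)\ge(3u)^{-4}$. If its center exceeds $1$, replace the center by $1$. This cannot increase its distance from $X$.
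\end{proof}

\thmany*

\begin{proof}
Define the \emph{level} $d=\lceil2(\Lambda-\lambda)^+/\eta\rceil$. It is at most $\bar d=\lceil2\Lambda/\eta\rceil$, and it changes by at most two in any stage. For $d\ge1$ let
\[
r_d=\frac{1-\Lambda}{2}+\frac{(d-1)\eta}{4}.
\]
At level $d\ge1$ we have $r_d<(1-\lambda)/2$. So $|X-c|\le r_d$ implies $\alpha>\max\{\lambda,1/2\}$, and the level then falls by at least one.

\emph{The schedule.} Let $k\ge0$ be the number of indices $d\ge1$ with $r_d<2\omega$. At a level $d\le k$, promise the value given by Lemma~\ref{lem:window} for $r_d$. The level falls with probability at least $p_d=(r_d/(3\omega))^4$. At a level $d>k$, promise $m$. The level falls with probability at least $p_d=3/4$, by Chebyshev's inequality.

\emph{The potential.} Put $\Delta_d=4$ for $d>k$, and $\Delta_d=3\Delta_{d+1}/p_d$ for $d\le k$. This sequence is nonincreasing. Let $V=-\sum_{i=1}^d\Delta_i$. A non-visit at level $d$ raises $V$ in expectation by at least
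\[
p_d\Delta_d-2(1-p_d)\Delta_{d+1}\ge1 .
\]
Every stage changes $V$ by at most $2\Delta_1$. The terms with $d\le k$ decrease geometrically with ratio at most $1/3$, so $-V_0\le4\bar d+2\Delta_1$.

Next, $r_1=(1-\Lambda)/2$ and $r_d\ge(d-1)\eta/4$. So for $k\ge1$,
\[
\Delta_1\le4\prod_{d=1}^k\Big(\frac{4\omega}{r_d}\Big)^4
\le4\left(\frac{8\omega}{1-\Lambda}\cdot\frac{(16\omega/\eta)^{k-1}}{(k-1)!}\right)^4\le4\Gamma .
\]
For $k=0$ we also have $\Delta_1=4\le4\Gamma$. With $N=\zeta-T$, Lemma~\ref{lem:drift}(i) gives
\[
\E N\le b:=4\bar d+2(T+1)\Delta_1=O(\Lambda/\eta+\Gamma T).
\]

\emph{The tail.} Let $Y_i$ be the change in $V$ during the $i$th non-visit, with $Y_i=1$ for $i>N$. Then $|Y_i|\le2\Delta_1$, and each $Y_i$ has conditional mean at least $1$. Since $V\le0$, the event $N\ge t$ implies $Y_1+\dots+Y_t\le b$. For integers $t\ge2b$, the Azuma--Hoeffding inequality gives
\[
\Pr(N\ge t)\le\exp\Big(-\frac{(t-b)^2}{8t\Delta_1^2}\Big)\le\exp\Big(-\frac{t}{32\Delta_1^2}\Big).
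\]
So $N\le2b+32\Delta_1^2\ln(2/\delta)$ with probability at least $1-\delta/2$. Together with \eqref{eq:stable}, this proves the theorem.
\end{proof}

\end{document}
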